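# Certified Spectrum Estimation for Gaussian Spatial Data with Arbitrary Spectrum Outside a Band

Claude

*Autonomous unpublished manuscript*

**Abstract**

Through the edge effect, a smoothed periodogram depends on the spectrum at all frequencies. We study this dependence for zero-mean stationary Gaussian fields on a lattice of any dimension. With no condition on the spectral measure, a fixed power of the reciprocal of a regularized Capon estimate, computed from one realization, is shown to filter the spectrum down to any chosen level, in probability and at the resolution of the filter. This leads to a spectrum estimate accompanied by an observable certificate. Suppose that the spectral density varies by a bounded factor within the smoothing band, and that most sites are sufficiently many bandwidths from the boundary. Then, whatever the spectrum outside the band, it is unlikely that the estimate is certified and yet far from an ideal estimate having no edge effect. Under local smoothness we obtain confidence intervals that are asymptotically valid uniformly in the outside spectrum, and have the classical untapered length when certified. Certification is likely whenever some taper on a smaller pilot grid, chosen with knowledge of the spectrum, keeps leakage below an exponentially large threshold at one frequency of the band. If there is no such taper and the field contains a small white noise component, no test on the pilot grid can detect the power in the band, even when the rest of the spectrum is known.

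MSC: 62M30, 62M15

Keywords: nonparametric spectrum estimation; edge effect; prewhitening; Capon estimate; uniform inference.

## 1. INTRODUCTION

Let $\{x_t\}$ be a real, zero-mean, stationary Gaussian field on $\mathbb Z^d$, $d\ge1$. We write

$$x_t=\int_{\Pi^d}e^{it\cdot\nu}\,dZ(\nu),\qquad E|dZ(\nu)|^2=dF(\nu),\tag{1.1}$$

where $\Pi=(-\pi,\pi]$, frequencies are taken modulo $2\pi$, and $F$ is a finite symmetric measure. The field is observed on a set $\mathbb N$ of $n$ sites, for example a rectangle with sides $n_1,\dots,n_d$. We wish to estimate the density $f$ of $F$ at a frequency $\lambda$.

Choose positive integer bandwidth numbers $m_j$, and put $m=\prod m_j$ and $\lambda(v)=(\lambda_j+v_j/m_j)_{j\le d}$. For a kernel $W$, the classical estimate is

$$\int_{[-1,1]^d}W(v)\,\mathcal I_x(\lambda(v))\,dv,\qquad \mathcal I_x(\nu)=\frac1{(2\pi)^dn}\Big|\sum_{t\in\mathbb N}x_te^{it\cdot\nu}\Big|^2.\tag{1.2}$$

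In the absence of edges its mean would be

$$\bar f=\int_{[-1,1]^d}W(v)f(\lambda(v))\,dv.\tag{1.3}$$

This involves $F$ only on the band $B=B_0\cup(-B_0)$, where $B_0=\{\lambda(v):v\in[-1,1]^d\}$. In fact $E\mathcal I_x$ is the convolution of $F$ with

$$\Phi(\nu)=(2\pi)^{-d}n^{-1}\Big|\sum_{t\in\mathbb N}e^{it\cdot\nu}\Big|^2,\tag{1.4}$$

so that power leaks into the band from everywhere else. This is the edge effect.

Guyon (1982) and Dahlhaus and Künsch (1987) studied its consequences for parametric estimation. For kernel estimates on a rectangle, Robinson (2007) found a bias of order $\sum n_j^{-1}$, which tapering reduces to $O(\sum n_j^{-2})$ at a cost in variance. His conditions concern the whole spectrum. He also pointed out that a practitioner with a given sample cannot tell whether smoothing or the edge is the main source of bias.

Some global condition is unavoidable for an estimate $x'Ax$ with non-random $A$. Its mean is the integral of a trigonometric polynomial against $F$. Unless that polynomial vanishes identically, a single strong sinusoid outside $B$ makes the bias arbitrarily large. The same device defeats any weighted average of finitely many fixed tapered periodograms, even with data-dependent non-negative weights as in Thomson (1982).

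Later theory reflects this limitation. Abreu and Romero (2017) and Romero and Speckbacher (2021) bounded the risk of multitaper estimates under global smoothness. The closest result to ours is that of Karnik, Romberg and Davenport (2021) for $d=1$. Their finite-sample bias and variance bounds consist of local terms together with the global supremum of $f$ times a factor that can be made very small. Earlier, Dahlhaus (1990) had explained the benefit of tapering through expanding classes of spectra with strong peaks.

We ask whether the data can show that the edge effect is harmless when nothing is assumed about $F$ outside $B$, and for which fields it can be made harmless.

Our tool is prewhitening (Blackman and Tukey, 1959), using a filter built from the estimate of Capon (1969) with diagonal loading (Carlson, 1988). The classical distribution theory of that estimate requires independent replicates (Capon and Goodman, 1970). We have one realization of a field that need not be mixing or ergodic, and whose covariance matrix may be arbitrarily ill-conditioned. A filter that nearly annihilates such a sample may merely be overfitting it. The main step is to show that a fixed power of the filter suppresses the field itself.

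Two ideas behind this step have precedents in the denoising of deterministic signals. Juditsky and Nemirovski (2009) exploited the commutativity of two filters, and Ostrovskii (2024) used the Christoffel function of a shift-invariant subspace as a filter. We combine them with averaging over a single Gaussian coordinate, in the manner of Wegner (1981).

Section 2 gives the prewhitening theorem, which holds for every spectral measure. Section 3 constructs an estimate $\hat f$ and an observable event $\mathcal C$, called the certificate, for regions having a thin boundary layer. Under conditions on $F$ within $B$ alone, a certified $\hat f$ behaves like a statistic with mean exactly $\bar f$ and the variance of the untapered estimate. Section 4 discusses the condition under which the certificate is obtained. For fields with a small white noise component, its failure means that the band is undetectable on a smaller pilot grid, even if the rest of $F$ is known. Section 5 comments on the scope of the results.

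A finitely supported sequence $a$ is identified with $a(\nu)=\sum a_te^{it\cdot\nu}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|_\infty$ for the supremum norm. Positive constants $C$ and $c$ depend only on $d$ in Section 2. Afterwards they may also depend on $W$ and on a polynomial degree $q$.

## 2. PREWHITENING FILTERS

Only one assumption is needed here.

**Assumption 1:** $x_t$ is real, zero-mean, stationary and Gaussian.

For a finite set $\mathbb A$ of sites let $\Gamma_{\mathbb A}$ be the covariance matrix and $e_\nu=(e^{it\cdot\nu})_{t\in\mathbb A}$. For $\tau>0$ define

$$\Lambda_{\mathbb A}(\nu,\tau)=|\mathbb A|\min_p\frac{\|p\|^2+\tau^{-1}\int|p|^2dF}{|p(\nu)|^2}=\frac{|\mathbb A|}{e_\nu^*(I+\Gamma_{\mathbb A}/\tau)^{-1}e_\nu},\tag{2.1}$$

where $p$ ranges over complex sequences on $\mathbb A$. If $p$ is a taper modulated to frequency $\nu$, then $|\mathbb A|\|p\|^2/|p(\nu)|^2$ is its noise bandwidth, and $(2\pi)^{-d}\int|p|^2dF/\|p\|^2$ is the mean of its periodogram. Thus (2.1) is moderate when some reasonable taper, chosen with knowledge of $F$, has mean periodogram $O(\tau)$ at $\nu$.

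Let $\mathbb L=\prod_j\{1,\dots,\ell_j\}$ and $\ell=\prod\ell_j$. From the observations on $\mathbb L+\mathbb L$ form the symmetric matrix $X=(x_{s+t})_{s,t\in\mathbb L}$. Then $S=X^2/\ell$ is the sample covariance matrix of overlapping blocks, and $ES=\Gamma_{\mathbb L}$. Put

$$\phi_\tau(\nu)=\ell^{-1}e_\nu^*(I+S/\tau)^{-1}e_\nu,\qquad r=2d+1.\tag{2.2}$$

Apart from scale, $\phi_\tau$ is the reciprocal of the diagonally loaded Capon estimate. It is an even trigonometric polynomial of degree less than $\ell_j$ in $\nu_j$. It takes values in $(0,1]$ and increases to 1 as $\tau\to\infty$.

Partition $\Pi^d$ into *cells* with sides $2\pi/\ell_j$. An integral of a random trigonometric polynomial against $dZ$ is defined term by term.

**Lemma 1** *Let Assumption 1 hold, and let $\mathcal A$ be a closed subset of the unit ball of $\mathbb R^{\mathbb L}$. Let $\xi$ be real and jointly Gaussian with the field, with mean zero and variance at most 1. If $\operatorname{cov}(a'Xb,\xi)\ge\rho>0$ for all $a,b\in\mathcal A$, then for $\eta>0$*

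$$\Pr\{\|Xa\|\le\eta\text{ for some }a\in\mathcal A\}\le\eta/\rho.$$

**Proof:** We may take $\mathcal A$ non-empty and rescale $\xi$ to have variance 1. Write $X=X_0+\xi V$, where $V$ is non-random and symmetric and $X_0$ is independent of $\xi$. Fix $X_0$, and suppose that the event occurs at $\xi_1$ with vector $a$ and at $\xi_2$ with vector $b$. By symmetry,

$$\rho|\xi_1-\xi_2|\le|(\xi_1-\xi_2)a'Vb|=|b'(X_0+\xi_1V)a-a'(X_0+\xi_2V)b|\le2\eta.$$

The event therefore confines $\xi$ to an interval of length $2\eta/\rho$, and the normal density is less than $1/2$. □

**Theorem 1** *Let Assumption 1 hold, with $F$ and the $\ell_j$ arbitrary.*

*(a) For all $\nu$, $\tau>0$ and $A>0$,*

$$E\,\phi_\tau(\nu)^{-1}\le\Lambda_{\mathbb L}(\nu,\tau),\qquad \Pr\{\phi_\tau(\nu)\ge A\,\Lambda_{\mathbb L+\mathbb L}(\nu,\tau)^{-1/2}\}\le C/A.\tag{2.3}$$

*(b) For every cell $Q$,*

$$E\sup_{\tau>0}\Big(\frac\ell\tau\int_Q\phi_\tau^{2r}\,dF\Big)^{1/6}\le C.\tag{2.4}$$

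*(c) For every non-random bounded measurable function $\psi$ on $\Pi^d$, with values in a complex Euclidean space of any dimension,*

$$E\sup_{\tau>0}\Big(\frac\ell\tau\Big\|\int\psi\,\phi_\tau^r\,dZ\Big\|^2\Big)^{1/6}\le C\sum_{\text{cells }Q}\sup_Q\|\psi\|^{1/3}.\tag{2.5}$$

**Proof:** The variational formula (2.1) holds for $1/\phi_\tau(\nu)$ with $p^*Sp$ in place of $\int|p|^2dF$. Inserting the minimizer in (2.1) and taking expectations gives the first part of (a).

Put $R=(I+S/\tau)^{-1}$. If $\phi_\tau(\nu)\ge s^2$, then $b'Rb\ge\ell s^2/2$ for $b$ equal to the real or the imaginary part of $e_\nu$. The real vector $a=Rb/(b'Rb)^{1/2}$ has $a'R^{-1}a=1$, and so

$$\|a\|\le1,\qquad\|Xa\|\le(\ell\tau)^{1/2},\qquad|a(\nu)|\ge s(\ell/2)^{1/2}.\tag{2.6}$$

For a set $Q$ of frequencies and each of the twelve multiples $\alpha$ of $\pi/6$, define

$$\mathcal A_\alpha(Q)=\{a\in\mathbb R^{\mathbb L}:\ \|a\|\le1,\ \ |a(\nu)|\ge s\ell^{1/2}/2\text{ and }|\arg a(\nu)-\alpha|\le\pi/6\text{ for all }\nu\in Q\},$$

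angles being taken modulo $2\pi$. For $a,b\in\mathcal A_\alpha(Q)$,

$$\operatorname{Re}\{e^{-2i\alpha}a(\nu)b(\nu)\}\ge s^2\ell/8,\qquad\nu\in Q.\tag{2.7}$$

For the second part of (a), take $Q=\{\nu\}$. Let $\Gamma$, $e_\nu$ and $\Lambda$ refer to $\mathbb L+\mathbb L$, and put $s^2=A\Lambda^{-1/2}$. The vector $h=(\Gamma+\tau I)^{-1}e_\nu$ satisfies

$$h^*\Gamma h+\tau\|h\|^2\le2^d\ell/(\tau\Lambda).$$

Hence $\xi_0=\operatorname{Re}(e^{-2i\alpha}\sum h_tx_t)$ has variance at most $2^d\ell/(\tau\Lambda)$. We have $a'Xb=\sum(a*b)_tx_t$, $\|a*b\|\le\ell^{1/2}$ and $\Gamma h=e_\nu-\tau h$. Therefore, by (2.7),

$$\operatorname{cov}(a'Xb,\xi_0)\ge s^2\ell/8-2^{d/2}\ell\Lambda^{-1/2}\ge s^2\ell/16,$$

provided that $A\ge2^{4+d/2}$, as we may assume. After scaling $\xi_0$, Lemma 1 applies with $\rho=cA(\ell\tau)^{1/2}$ and $\eta=(\ell\tau)^{1/2}$. The vector in (2.6) belongs to one of the twelve sets, and (a) follows.

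Next let $Q$ be a box with sides at most $s/(10d\ell_j)$ and $F(Q)>0$. If $\|a\|\le1$ then $|\partial a/\partial\nu_j|\le\ell_j\ell^{1/2}$, so $a(\nu)$ varies by at most $s\ell^{1/2}/10$ on the closure of $Q$. A vector satisfying (2.6) at a point of that closure thus belongs to some $\mathcal A_\alpha(Q)$. For $\xi=F(Q)^{-1/2}\operatorname{Re}\{e^{-2i\alpha}\overline{Z(Q)}\}$ and $a,b\in\mathcal A_\alpha(Q)$,

$$\operatorname{cov}(a'Xb,\xi)=F(Q)^{-1/2}\operatorname{Re}\Big(e^{-2i\alpha}\int_Qab\,dF\Big)\ge s^2\ell F(Q)^{1/2}/8.$$

Lemma 1 gives

$$\Pr\Big\{\sup_Q\phi_\tau\ge s^2\Big\}\le Cs^{-2}\Big(\frac\tau{\ell F(Q)}\Big)^{1/2}.\tag{2.8}$$

Now subdivide the cells dyadically. Boxes of generation $k$ have sides $2\pi2^{-k}/\ell_j$, so (2.8) applies to them with $s_k=20\pi d\,2^{-k}$. For such a box $Q$ put

$$\tau_Q=\inf\Big\{\tau:\sup_Q\phi_\tau\ge s_k^2\Big\},\qquad U_Q=\{\ell F(Q)/\tau_Q\}^{1/2},$$

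with $\inf\emptyset=\infty$. Boxes with $F(Q)=0$ contribute nothing and are ignored. By (2.8) and monotonicity in $\tau$, $\Pr(U_Q>A)\le Cs_k^{-2}/A$. Hence

$$EU_Q^{1/2}\le C/s_k.\tag{2.9}$$

For given $\tau$, stop the subdivision at a box as soon as $\sup_Q\phi_\tau\ge s_k^2$. Because $\phi_\tau$ is continuous and positive, the stopped boxes form a finite partition. On each of them $\tau\ge\tau_Q$. Since $s_0>1$, each has a parent that was not stopped, so also $\phi_\tau<4s_k^2$ on it. It follows that

$$\Big(\frac\ell\tau\int_Q\phi_\tau^{2r}dF\Big)^{1/2}\le Cs_k^{2r}U_Q.\tag{2.10}$$

For the stochastic integral, describe a box $Q$ with centre $\nu^0$ by $\nu_j=\nu_j^0+2\pi2^{-k}v_j/\ell_j$, $|v_j|\le1/2$. Expand $e_\nu=\sum_\mu v^\mu e^{(\mu)}$ over multi-indices $\mu$. Then

$$\sum_{\mu\ne0}\|e^{(\mu)}\|\le\ell^{1/2}\{\exp(2\pi d2^{-k})-1\}\le Cs_k\ell^{1/2}.$$

If $Q$ is stopped, also $\|R^{1/2}e^{(0)}\|\le2s_k\ell^{1/2}$. The absolute values of the Taylor coefficients of $\phi_\tau$ in $v$ then sum to at most $\ell^{-1}(\sum_\mu\|R^{1/2}e^{(\mu)}\|)^2\le Cs_k^2$. Those of $\phi_\tau^r$ sum to at most $Cs_k^{2r}$. Thus

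$$\Big(\frac\ell\tau\Big)^{1/2}\Big\|\int_Q\psi\phi_\tau^r\,dZ\Big\|\le Cs_k^{2r}U_QY_Q,\qquad Y_Q=F(Q)^{-1/2}\sum_\mu\Big\|\int_Qv^\mu\psi\,dZ\Big\|,\tag{2.11}$$

and $EY_Q\le2^d\sup_Q\|\psi\|$. The termwise integration is valid almost surely for each of the finitely many exponentials involved, and hence simultaneously for all their linear combinations.

The right sides of (2.10) and (2.11) do not involve $\tau$, and we may sum them over all dyadic boxes in the cells concerned. By (2.9) and Hölder's inequality,

$$EU_Q^{1/3}\le Cs_k^{-2/3},\qquad E(U_QY_Q)^{1/3}\le Cs_k^{-2/3}\sup_Q\|\psi\|^{1/3}.$$

A cell contains $2^{dk}$ boxes of generation $k$, and

$$\sum_k2^{dk}s_k^{(2r-2)/3}=\sum_k2^{dk}s_k^{4d/3}\le C.$$

Parts (b) and (c) follow from subadditivity of roots. □

White noise of variance $\tau$ has spectral mass $\tau/\ell$ in each cell. Part (b) says that, in probability, the filter $\phi_\tau^r$ reduces the mass of any given cell to this order, whatever $F$ may be. Part (c) gives the corresponding bound when the filter is applied to the data from which it was computed. In both, $\tau$ may depend on the data in any way.

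Part (a) describes what the filter retains. It is likely to pass a frequency at which some taper on $\mathbb L$ achieves level $\tau$. It is unlikely to pass one at which no taper on the doubled grid does so.

## 3. PREWHITENED SPECTRUM ESTIMATES

Put $K=n/m$, which is proportional to the degrees of freedom of (1.2). The estimate depends on a positive integer $\kappa$, a number $\varepsilon>0$ and an integer $q\ge0$.

**Assumption 2:** $W$ is real, even and Lipschitz on $[-1,1]^d$, with integral 1. Either $\lambda\equiv-\lambda$ modulo $2\pi$, or $B_0$ and $-B_0$ are disjoint.

**Assumption 3:** $\kappa\ge\log K$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant depending only on $d$, $W$ and $q$. With $D_j=\lfloor100\kappa m_j/\varepsilon^2\rfloor$, the interior

$$\mathbb N'=\{t:\ t+s\in\mathbb N\text{ whenever }|s_j|\le D_j\text{ for all }j\}$$

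contains at least $(1-\varepsilon)n$ sites.

**Assumption 4:** On $B$, $F$ has a density $f$ such that $\theta/2\le f\le2\theta$ for some unknown $\theta>0$.

The region may be irregular and may have holes. For a rectangle, with $k=\min n_j/m_j$ and $\varepsilon\le\varepsilon_0$, Assumption 3 holds if

$$\log K\le\kappa\le\varepsilon^3k/(200d).\tag{3.1}$$

When the $n_j/m_j$ are of the same order, (3.1) can be met as soon as they exceed a constant. It can be met with $\varepsilon\to0$ under the usual condition $m_j/n_j\to0$.

Translate $\mathbb N$ so that $0\in\mathbb N'$. Take $\ell_j=\kappa m_j$, so that $\mathbb L+\mathbb L\subset\mathbb N$, and call $\mathbb L$ the *pilot grid*. Put $\delta=e^{-\kappa/\varepsilon}$. Assumption 3 implies

$$\varepsilon^{-2}\le K\le e^\kappa,\qquad Ce^{C\kappa}\le\delta^{-1/8},\tag{3.2}$$

the latter for each of the finitely many constants $C$ arising below, by choice of $\varepsilon_0$.

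We first need a fixed band-pass filter. Let $J_j$ be the probability density on $\Pi$ proportional to

$$\Big\{\frac{\sin(b_j\nu/2)}{b_j\sin(\nu/2)}\Big\}^{2p},\qquad b_j=\lceil15m_j/\varepsilon\rceil,\quad p=\lceil5\kappa/\varepsilon\rceil.$$

The ratio in braces is at least $2/\pi$ for $|\nu|\le\pi/b_j$, and at most $\pi/(b_j|\nu|)$ in modulus. Hence $J_j$ has mass at most $\{5/(b_jh)\}^{2p-1}$ outside $[-h,h]$.

Let $u$ be the convolution of $\prod J_j(\nu_j)$ with the indicator of the band having half-widths $(1-\varepsilon)/m_j$. Then $u$ is an even trigonometric polynomial with $0\le u\le1$. On the band with half-widths $(1-2\varepsilon)/m_j$ we have $u\ge1/2$, while

$$u(\nu)\le d\{3+3\Delta(\nu)\}^{1-2p}\le d\,\delta^9\{1+\Delta(\nu)\}^{-3d-3},\qquad\nu\notin B.\tag{3.3}$$

Here $\Delta(\nu)$ is the distance to $B$ in the metric $\max_jm_j|\nu_j-\nu_j'|$.

Some notation for smoothing is also needed. An even function $a$ on $\Pi^d$ that vanishes outside $B$ is identified with its profile $a(\lambda(v))$, $v\in[-1,1]^d$. In particular $W$ and $f$ are regarded as such functions. Let $\langle a,b\rangle$ be the integral of the product of two profiles, and let $\|a\|_L$ be the supremum norm plus the Lipschitz constant of the profile. Let $\mathcal P$ consist of the functions whose profiles are polynomials of degree at most $q$; these profiles are even if $\lambda\equiv-\lambda$. Define

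$$T(a)=\Big((2\pi)^{-d}\int a(\nu)e^{i(s-t)\cdot\nu}d\nu\Big)_{s,t\in\mathbb N},\qquad K_0=\frac{n|B|}{(4\pi)^d},$$

and, for a symmetric matrix $P$,

$$[a,b]_P=K_0^{-1}\operatorname{tr}\{PT(a)PT(b)\}.$$

Note that $cK\le K_0\le CK$, $\operatorname{tr}T(1_B)=2^dK_0$, and

$$\langle a,\mathcal I_x\rangle=x'T(a)x/\{(2\pi)^dK_0\}.\tag{3.4}$$

The estimate is computed in three steps.

1. Let $\hat\tau$ be the smallest $\tau\in\{\delta^i:i\in\mathbb Z\}$ such that $\max_B\phi_\tau\ge e^{-2\kappa}$. Put $\sigma=\hat\tau/\delta^6$.

2. Let $g=u\phi_\sigma^r$, which has degree at most $D_j$ in $\nu_j$. Define the matrix $M$ by $(Mx)_t=\sum_sg_sx_{t+s}$, $t\in\mathbb N'$, and undo the filtering by ridge regression:
$$\hat y=Px,\qquad P=(M'M+\delta^2I)^{-1}M'M.\tag{3.5}$$

3. Choose $\chi\in\mathcal P$ so that $w=W+|W|\chi$ satisfies
$$[w,b]_P=\langle W,b\rangle\quad\text{for all }b\in\mathcal P.\tag{3.6}$$

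The estimate and the certificate are

$$\hat f=\langle w,\mathcal I_{\hat y}\rangle,\qquad\mathcal C=\{\|\hat y\|^2\ge\delta^2\hat\tau\}.\tag{3.7}$$

If there is no smallest $\tau$ in Step 1, we put $\hat f=0$ and declare that $\mathcal C$ fails. Under Assumption 4 this has probability zero. Indeed the observations then have a density and $\det X$ is a non-zero polynomial in them, so $\phi_\tau\to0$ uniformly as $\tau\to0$, almost surely.

The filter may be nearly zero at points of $B$, and when $d\ge2$ along whole surfaces. The next lemma shows that little of the band can be lost in this way.

**Lemma 2** *Let Assumptions 2 and 3 hold. Whenever $\hat\tau$ exists,*

$$\operatorname{tr}\{(I-P)T(1_B)\}\le C\varepsilon K.\tag{3.8}$$

**Proof:** Let $h$ be a trigonometric sum in one variable with frequencies in $[-\kappa,\kappa]$ and $0<h\le1$ on the real line. The functions $e^{\pm i\kappa\zeta}h(\zeta)$ are bounded and analytic in the upper and lower half-planes respectively, so for non-real $\zeta$

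$$\log|h(\zeta)|\le\kappa|\operatorname{Im}\zeta|+\frac1\pi\int\frac{|\operatorname{Im}\zeta|}{|\zeta-v|^2}\log h(v)\,dv.$$

Average over the unit circle centred at $v_0\in[-1,1]$. Subharmonicity and $\log h\le0$ give

$$\int_{-1}^1\log\{1/h(v)\}\,dv\le C\big[\kappa+\log\{1/h(v_0)\}\big].$$

Apply this to $\phi_\sigma(\lambda(v))$ in each coordinate in turn, starting from a point where $\phi_\sigma\ge\phi_{\hat\tau}\ge e^{-2\kappa}$. We obtain $\int_B\log(1/\phi_\sigma)\le C\kappa|B|$. By Markov's inequality and the lower bound for $u$, it follows that $g\ge\delta^{1/2}/2$ on all but a fraction $C\varepsilon$ of $B$.

Let $H(s)=s/(s+\delta^2)$, and let $a_i$ be orthonormal eigenvectors of $MM'$. The corresponding eigenvalues are $(2\pi)^{-d}\int g^2|a_i|^2$, and $\sum_i|a_i(\nu)|^2=|\mathbb N'|$. Since $H$ is concave, Jensen's inequality, used as in Berezin (1972), gives

$$\operatorname{tr}P=\operatorname{tr}H(MM')\ge(2\pi)^{-d}|\mathbb N'|\int H(g^2)\ge(1-C\varepsilon)\operatorname{tr}T(1_B).$$

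Also $P\le\delta^{-2}M'M$, so by (3.3)

$$\operatorname{tr}\{PT(1_{B^c})\}\le n\delta^{-2}\int_{B^c}u^2\le CK\delta^{16}.$$

Since $T(1_B)+T(1_{B^c})=I$, (3.8) follows. □

**Lemma 3** *Let Assumptions 2 and 3 hold. Let $P$ be any symmetric matrix with $0\le P\le I$ that satisfies a bound of the form (3.8). Then for bounded even $a,b$ vanishing outside $B$,*

$$\|T(a)\|_2^2\le CK\|a\|_\infty^2,\qquad\|PT(a)P-T(a)\|_2^2\le C\varepsilon K\|a\|_\infty^2,\tag{3.9}$$

$$|[a,b]_P-\langle a,b\rangle|\le C\varepsilon^{1/2}\|a\|_L\|b\|_\infty.\tag{3.10}$$

**Proof:** As $T(a)$ is the compression of a multiplication operator, $T(a)^2\le T(a^2)\le\|a\|_\infty^2T(1_B)$. This gives the first bound. With (3.8) it also gives $\|(I-P)T(a)\|_2^2\le C\varepsilon K\|a\|_\infty^2$, and hence the second.

By (3.9) and the Cauchy–Schwarz inequality it suffices to prove (3.10) for $P=I$. With $\Phi$ as in (1.4),

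$$\operatorname{tr}\{T(a)T(b)\}=n(2\pi)^{-d}\int(a*\Phi)b,\qquad K_0\langle a,b\rangle=n(2\pi)^{-d}\int ab.$$

Assumption 3 gives $\int\cos(h\nu_j)\Phi(\nu)d\nu\ge1-\varepsilon$ for integers $|h|\le D_j$. The average of these cosines is at most $1/2$ when $|\nu_j|\ge\pi/D_j$. Thus the probability density $\Phi$ has mass at most $2d\varepsilon$ outside $\{\max_jm_j|\nu_j|\le\varepsilon\}$. A shift within that set changes $a$ by at most $C\varepsilon|B|\|a\|_L$ in $L^1$. Therefore $\int|a*\Phi-a|\le C\varepsilon|B|\|a\|_L$, which suffices. □

The form $\langle|W|\chi,b\rangle$ is positive definite on $\mathcal P$. By the two lemmas, (3.6) therefore has a unique solution, and

$$\|\chi\|_L\le C\varepsilon^{1/2}.\tag{3.11}$$

In particular, $\hat f\ge0$ if $W\ge0$.

Write $x=y+z$, where $y_t=\int_Be^{it\cdot\nu}dZ(\nu)$ is the unobservable component in the band. The fields $y$ and $z$ are independent, and $Pz$ is the leakage in $\hat y$. Under Assumption 4 define

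$$f^\circ=\bar f+\langle W,\mathcal I_y\rangle-E\langle W,\mathcal I_y\rangle,\qquad\omega=\inf_{b\in\mathcal P}\sup_B|f-b|,\qquad\Lambda=\min_{\nu\in B}\Lambda_{\mathbb L}(\nu,\theta).\tag{3.12}$$

Thus $f^\circ$ is an ideal untapered estimate. It is computed from $y$ alone and has mean exactly $\bar f$.

**Theorem 2** *Let Assumptions 1–3 hold.*

*(a) For every $F$,*

$$\Pr\{\mathcal C\text{ occurs and }\|Pz\|>\delta^3\|\hat y\|\}\le e^{-\kappa}.$$

*(b) Let Assumption 4 also hold, with $F$ arbitrary outside $B$. There is an event $\Omega$ with $\Pr(\Omega)\ge1-4e^{-\kappa}$ such that*

$$E\{(\hat f-f^\circ)^2\,1(\Omega\cap\mathcal C)\}\le C\varepsilon\,(\theta^2/K+\omega^2).\tag{3.13}$$

*(c) If Assumption 4 holds and $\Lambda\le e^\kappa$, then $\Pr(\mathcal C)\ge1-6e^{-\kappa}$.*

**Proof:** We have $Mz=\int\psi\phi_\sigma^r\,dZ$, where $\psi(\nu)=1_{B^c}(\nu)u(\nu)(e^{it\cdot\nu})_{t\in\mathbb N'}$. The cells have sides $2\pi/(\kappa m_j)$, so by (3.3) the right side of (2.5) is at most $Cn^{1/6}\kappa^d\delta^3$. By Markov's inequality, outside an event of probability $e^{-\kappa}$ and whenever $\hat\tau$ exists,

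$$\|Pz\|\le\delta^{-1}\|Mz\|\le Ce^{3\kappa}\kappa^{3d}\delta^8(n\sigma/\ell)^{1/2}\le\delta^4\hat\tau^{1/2}.\tag{3.14}$$

The last step uses $n/\ell\le K$ and (3.2). This proves (a).

Now impose Assumption 4. Let $Y=(y_{s+t})_{s,t\in\mathbb L}$, and let $\Omega$ be the event on which (3.14) holds together with

$$\hat\tau>\delta\theta,\qquad\|y\|^2\le\delta^{-1/4}\theta,\qquad\|Y\|_2^2\le\ell\theta/\delta.\tag{3.15}$$

For the first inequality, take $s=e^{-\kappa}$ and partition $B_0$ into at most $Ce^{C\kappa}$ boxes with sides between $s/(20d\ell_j)$ and $s/(10d\ell_j)$. Each has $\ell F(Q)\ge c\theta e^{-d\kappa}$. By (2.8) and evenness,

$$\Pr\{\max_B\phi_{\delta\theta}\ge e^{-2\kappa}\}\le Ce^{C\kappa}\delta^{1/2}\le e^{-\kappa}.$$

Each of the other two inequalities fails with probability at most $e^{-\kappa}$, because $E\|y\|^2\le CK\theta$ and $E\|Y\|_2^2\le C\ell\kappa^d\theta$. Thus $\Pr(\Omega)\ge1-4e^{-\kappa}$.

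We next show that $P$ hardly depends on $y$ once $\hat\tau$ is given. For fixed $\tau$, let $P_\tau$ be the matrix obtained in Step 2 from $z$ in place of $x$ and $\tau$ in place of $\hat\tau$. It is independent of $y$. For symmetric matrices,

$$\|(I+A_1^2)^{-1}-(I+A_2^2)^{-1}\|\le\|A_1-A_2\|,\tag{3.16}$$

by the resolvent identity, since $(I+A^2)^{-1}$ is the average of $(I\pm iA)^{-1}$. On $\Omega$, replacing $x$ by $z$ therefore changes $\phi_\sigma$ by at most $\|Y\|/(\ell\sigma)^{1/2}\le\delta^2$. It changes $M$ by at most $r\delta^2$ in operator norm. Apply (3.16) again, to the symmetric matrix with off-diagonal blocks $M/\delta$ and $M'/\delta$, noting that $I-P=(I+M'M/\delta^2)^{-1}$. This gives

$$\|P-P_{\hat\tau}\|\le r\delta\quad\text{on }\Omega.\tag{3.17}$$

By Lemma 2, for a suitable constant $C_1$ the event $\Omega\cap\{\hat\tau=\tau\}$ is contained in

$$G_\tau=\big\{\operatorname{tr}\{(I-P_\tau)T(1_B)\}\le C_1\varepsilon K\big\},$$

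which depends only on $z$.

On $\Omega\cap\mathcal C$ we have $\delta\hat\tau^{1/2}\le\|y\|+\delta^4\hat\tau^{1/2}$. Hence

$$\Omega\cap\mathcal C\subset\Omega_1:=\Omega\cap\{\hat\tau\le\delta^{-3}\theta\}.$$

On $\Omega_1$, $\hat\tau$ is one of the four powers of $\delta$ in $(\delta\theta,\delta^{-3}\theta]$. Moreover, by (3.14), (3.15) and (3.17),

$$\|\hat y-P_{\hat\tau}y\|\le\delta^{3/4}\theta^{1/2}\quad\text{on }\Omega_1.\tag{3.18}$$

The covariance matrix of $y$ is $(2\pi)^dT(f)$, which has norm at most $C\theta$. Thus for non-random symmetric $A$ the quadratic form

$$\Xi_A(a)=\langle a,\mathcal I_{Ay}\rangle-[a,f]_A$$

has mean zero, and $f^\circ=\bar f+\Xi_I(W)$. From (3.4), (3.9), (3.15), (3.17) and (3.18), on $\Omega_1$

$$\hat f-f^\circ=\{\Xi_{P_{\hat\tau}}(W)-\Xi_I(W)\}+\Xi_{P_{\hat\tau}}(|W|\chi)+\{[w,f]_P-\langle W,f\rangle\}+O(\delta^{1/2}\theta).\tag{3.19}$$

The square of the last term is at most $C\varepsilon\theta^2/K$, by (3.2). By (3.6), the third term is unchanged when $f$ is replaced by $f-b$ with $b\in\mathcal P$. By (3.10) and (3.11) its modulus is therefore at most $C\varepsilon^{1/2}\omega$.

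For the first two terms, fix one of the four values $\tau$ and condition on $z$. Gaussianity gives $\operatorname{var}(y'Ay)\le C\theta^2\|A\|_2^2$. On $G_\tau$, therefore, (3.9) yields

$$E\big[\{\Xi_{P_\tau}(W)-\Xi_I(W)\}^2\,\big|\,z\big]\le C\varepsilon\theta^2/K.$$

Although $\chi$ depends on $y$, linearity and (3.11) give, for a fixed basis $\{b_i\}$ of $\mathcal P$,

$$\Xi_{P_\tau}(|W|\chi)^2\le C\varepsilon\sum_i\Xi_{P_\tau}(|W|b_i)^2.$$

Each summand has conditional mean at most $C\theta^2/K$. Adding the bounds for the four values of $\tau$ proves (b).

For (c), Theorem 1(a) and Markov's inequality show that $\max_B\phi_\theta\ge e^{-2\kappa}$ with probability at least $1-e^{-\kappa}$. In that case $\hat\tau<\theta/\delta$.

On $G_\tau$, the inequality $P_\tau^2\ge I-2(I-P_\tau)$ shows that $V_\tau=\|P_\tau y\|^2$ has conditional mean at least $cK\theta$ given $z$. A non-negative quadratic form $V$ in centred Gaussian variables satisfies $Ee^{-sV}\le(1+2sEV)^{-1/2}$ for $s>0$. Taking $s=1/(4\delta\theta)$ gives

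$$\Pr(V_\tau\le4\delta\theta\mid z)\le C\delta^{1/2}\le e^{-\kappa}/4\quad\text{on }G_\tau.$$

Hence, with probability at least $1-6e^{-\kappa}$, the event $\Omega$ occurs, $\hat\tau<\theta/\delta$ and $V_{\hat\tau}>4\delta\theta$. Then (3.18) gives $\|\hat y\|^2\ge\delta\theta\ge\delta^2\hat\tau$. □

Theorem 2 is a finite-sample result. Its bounds involve neither the variance of the field nor its dynamic range. When $\theta=f(\lambda)$ and $\Lambda\le e^\kappa$, parts (b) and (c) give

$$E\min\{1,(\hat f/\theta-1)^2\}\le C\big\{m/n+(\omega/\theta)^2+(\bar f/\theta-1)^2\big\}.\tag{3.20}$$

Consider a cube, and suppose that $f/\theta$ has bounded Hölder norm of order $s\le q+1$ on $B$ and that $W$ has matching order. With $m_j\asymp n^{1/(2s+d)}$, the bound (3.20) has the classical rate $n^{-2s/(2s+d)}$. For this purpose $\varepsilon$ can be held fixed. By (3.1), the sides of the pilot grid can then be a fixed fraction of the sides of the cube.

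Letting $\varepsilon\to0$ recovers the classical variance too. Define

$$\beta=\frac{2\langle W,W\rangle}{K_0}=(2\pi)^d\,\frac mn\int W(v)^2dv\;\{1+1(\lambda\equiv-\lambda)\}.$$

Then $\beta f(\lambda)^2$ is the usual asymptotic variance of the untapered estimate (cf. Robinson, 2007, Theorem 2). Let $\zeta_\alpha$ be the upper $\alpha/2$ point of the standard normal distribution. Let $\mathcal J$ be the interval with end points $\hat f(1\pm\zeta_\alpha\beta^{1/2})$ if $\mathcal C$ occurs, and the whole line otherwise.

**Theorem 3** *Consider any sequence of fields, regions and bands satisfying Assumptions 1–4, with $d$, $W$ and $q$ fixed and $\theta=f(\lambda)$. Suppose that*

$$\varepsilon\to0,\qquad\sup_B|f/\theta-1|\to0,\qquad\omega=O(\theta K^{-1/2}).$$

*Then, whatever the spectral measures outside $B$,*

$$\liminf\Pr(\bar f\in\mathcal J)\ge1-\alpha.$$

*If also $\Lambda\le e^\kappa$ along the sequence, then $\Pr(\mathcal C)\to1$ and*

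$$\frac{\hat f-\bar f}{\beta^{1/2}f(\lambda)}\to_d\mathcal N(0,1).$$

*In both conclusions $\bar f$ may be replaced by $f(\lambda)$ if $\bar f-f(\lambda)=o(\theta K^{-1/2})$.*

**Proof:** By (3.2), $K$ and $\kappa$ diverge. By (3.13), $(\hat f-f^\circ)1(\mathcal C)=o_p(\theta\beta^{1/2})$. Also $\bar f/\theta\to1$. In view of Theorem 2(c), it suffices to show that $\Xi_I(W)/(\theta\beta^{1/2})\to_d\mathcal N(0,1)$.

In distribution, $\Xi_I(W)=K_0^{-1}\sum\mu_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal and the $\mu_i$ are the eigenvalues of $T(W)T(f)$. These satisfy $|\mu_i|\le C\theta$. By Lemma 3 with $P=I$,

$$\|T(W)\{I-T(1_B)\}\|_2^2\le C\operatorname{tr}[T(1_B)\{I-T(1_B)\}]=CK_0\{\langle1_B,1_B\rangle-[1_B,1_B]_I\}=o(K).$$

Since $\|T(f)-\theta T(1_B)\|=o(\theta)$, we have $\|T(W)T(f)-\theta T(W)\|_2=o(\theta K^{1/2})$. Hence

$$\sum\mu_i^2=\theta^2K_0\{\langle W,W\rangle+o(1)\},$$

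and Lyapunov's theorem applies. □

## 4. FIELDS FOR WHICH THE CERTIFICATE IS OBTAINED

The condition $\Lambda\le e^\kappa$ asks for just one taper and one frequency in the band. The taper may depend on $F$, and its leakage may exceed the true spectrum by a factor exponential in $\kappa$. The following theorem shows what it means for the condition to fail. It uses the fact that the total variation distance between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\tilde\Gamma)$, for positive definite matrices, is at most $\frac32\|\Gamma^{-1/2}(\tilde\Gamma-\Gamma)\Gamma^{-1/2}\|_2$ (Devroye, Mehrabian and Reddad, 2018, Theorem 1.1).

**Theorem 4** *Let Assumptions 1 and 4 hold, with $\ell_j=\kappa m_j$. Suppose that $dF\ge e^{-\kappa/4}\theta\,d\nu$ on $\Pi^d$ and that $\Lambda>e^\kappa$. Let $\tilde F$ be any symmetric measure that agrees with $F$ outside $B$ and has $\tilde F(B)\le e^{\kappa/4}\theta|B|$. Then the Gaussian laws on $\mathbb L$ corresponding to $F$ and $\tilde F$ are within $C\kappa^de^{-\kappa/2}$ in total variation.*

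**Proof:** Both covariance matrices are positive definite. The lower bound on $F$ gives $I+\Gamma/\theta\le2e^{\kappa/4}\Gamma/\theta$. By (2.1),

$$e_\nu^*\Gamma^{-1}e_\nu\le2e^{\kappa/4}\ell/(\theta\Lambda),\qquad\nu\in B.$$

Since $\tilde\Gamma-\Gamma=\int_Be_\nu e_\nu^*\,d(\tilde F-F)$,

$$\|\Gamma^{-1/2}(\tilde\Gamma-\Gamma)\Gamma^{-1/2}\|_2\le\int_Be_\nu^*\Gamma^{-1}e_\nu\,d|\tilde F-F|\le6e^{\kappa/2}\ell|B|/\Lambda\le C\kappa^de^{-\kappa/2}.\qquad□$$

Theorems 2 and 4 give a dichotomy for fields that satisfy Assumptions 1–4 and contain this exponentially small amount of white noise. Either the full sample yields, with high probability, a certified estimate of classical accuracy, or the band is undetectable on the pilot grid. In the second case, an observer of that grid who knows $F$ outside $B$ cannot distinguish the actual band from an empty one, or from one with exponentially more power.

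For examples of the first case, suppose that $F=F_0+F_1$ satisfies Assumption 4. Let $F_0$ have density at most $A\theta$, where $A\ge1$. Let $F_1$, of any mass, be carried by the zeros of a non-zero filter $p_1$ supported in $\prod[0,\ell_j/2]$. In (2.1) take $p=p_1p_2$, where $p_2$ is the rectangular taper with sides $\lceil\ell_j/2\rceil$, modulated to the point of $B$ at which $|p_1|$ is largest. Then

$$\Lambda\le CA\,\|p_1\|_\infty^2\big/\max_B|p_1|^2.\tag{4.1}$$

If $p_1$ uses only lags $(4m_1i_1,\dots,4m_di_d)$ with $0\le i_j\le\kappa/8$, then $B_0$ contains a full period of $p_1$ and the ratio in (4.1) is 1. By counting coefficients, such a filter can be made to vanish at any collection of fewer than $(\kappa/8)^d$ frequencies. Thus, when $A\le ce^\kappa$, that many spectral lines outside $B$ are permitted, with arbitrary amplitudes and no separation from one another or from the band. On a cube, with $\varepsilon$ fixed and $\kappa$ maximal in (3.1), this number is a fixed fraction of $K$.

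For any $p_1$ with lags in $[0,R]^d$, Lagrange interpolation at equally spaced points of $B_0$ gives $\|p_1\|_\infty\le(Cm)^R\max_B|p_1|$. Hence $F_1$ may be any measure on the part outside $B$ of the zero set of such a filter, provided that $R\log(2m)\le c\kappa$ and $A\le ce^{\kappa/2}$. This covers ridges of unknown shape and unlimited strength, such as the dispersion surface of a discretized wave equation.

As noted in Section 1, every non-trivial fixed quadratic estimate has unbounded bias over each of these classes.

## 5. FINAL COMMENTS

1. The dichotomy compares two grids of different sizes. For rectangles with $n_j/m_j$ of the same order, their sides can differ by a constant factor in (3.20), and by a factor diverging arbitrarily slowly in Theorem 3. We do not claim that the certificate is obtained whenever the band is detectable on $\mathbb N$ itself.

2. The numerical constants and powers of $\delta$ were chosen to simplify the proofs. They make Assumption 3 demanding at ordinary sample sizes, and we have not studied practical tuning or the arithmetic precision required.

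3. The same matrix $S$ serves every frequency. For a collection of $O(m)$ bands satisfying Assumption 2, the leakage bound in Theorem 2(a) holds for all certified bands at once with probability $1-O(me^{-\kappa})$.

4. Gaussianity enters through Lemma 1, the independence of $y$ and $z$, and the distribution of quadratic forms. Non-Gaussian fields and regression residuals are not covered.

5. With $W\ge0$, our results give a non-negative estimate of $f(0)$, as is wanted for studentization. The sample mean is itself subject to leakage, however. Inference about a mean that is uniform in the spectrum outside $B$ would require the numerator to be filtered too.
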